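# Single-pass PCA under rank and memory constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given vectors $x_1,\dots,x_n\in\mathbb R^d$ that can be read only once, streaming PCA asks for a subspace whose squared reconstruction error is at most $1+\varepsilon$ times that of the best $k$-dimensional subspace. For outputs of dimension $k$, memory of order $dk/\varepsilon$ is known to be necessary and sufficient. We determine what changes when the output may have dimension $\alpha k$. For large $d$, the required memory is $e^{-\Theta(\alpha^2)}\,dk/\varepsilon$, until this reaches the size of the output. In particular, $O(dk\sqrt{\log(1/\varepsilon)})$ stored numbers suffice, plus an overhead independent of $d$. In the other direction, no constant $\alpha$ saves more than a constant factor. The upper bound counts real numbers and assumes nothing about the spectrum, order or length of the stream. The lower bound counts bits and applies to all randomized algorithms.

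## 1 Introduction

Principal component analysis (PCA) looks for a low-dimensional subspace that retains most of the variance of a data set. It is a basic tool for compression, denoising and feature extraction. When the data are too large to store, the subspace must be computed in a single pass, and memory becomes the main cost.

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $XX^\top$. The best $k$-dimensional subspace has error $\mathrm{OPT}_k=\sum_{i>k}\lambda_i$. After seeing the columns once, in an arbitrary order, we wish to return an orthogonal projection $P$ with
$$\|(I-P)X\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}_k. \tag{1.1}$$

### 1.1 Streaming low-rank approximation

The problem is well understood when $P$ must have rank $k$. Frequent Directions [10, 11, 16] achieves (1.1) deterministically with $O(dk/\varepsilon)$ numbers. Linear sketches achieve the same leading term under more general updates [4, 7]. Woodruff [20] proved that $\Omega(dk/\varepsilon)$ bits are necessary.

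**Towards larger output ranks.** In practice one often keeps more than $k$ directions. The known guarantees draw little benefit from this. With $\ell$ stored vectors, the approximation factor is $1+k/(\ell-k)$ for Frequent Directions. It is $1+k/(\ell-k-1)$ in expectation for the Gaussian range finder, even if all $\ell$ directions are returned [12]. Both bounds require $\ell$ of order $k/\varepsilon$.

The lower bound of [20], however, concerns outputs of rank $k$. To our knowledge, it was open whether a moderately larger output rank can reduce the memory below $dk/\varepsilon$.

### 1.2 Streaming PCA with oversampling

We allow $P$ to have rank $\alpha k$, while the benchmark in (1.1) remains $\mathrm{OPT}_k$. Two observations guide the solution.

1. If the spectrum decays soon after index $k$, a few extra directions pay for the error made on the leading ones. The difficult inputs have a long, nearly flat stretch of eigenvalues.
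2. On such inputs we need not find the leading eigenvectors. It is enough to find about $\alpha k$ directions, each carrying a fraction of order $1/\alpha$ of the variance of the flat stretch.

**Main contributions.**

- We give a randomized single-pass algorithm that achieves (1.1) with rank $\alpha k$ and stores
$$O\Big(dk\Big(\alpha+\frac{e^{-c\alpha^2}}{\varepsilon}\Big)+\frac{k^2}{\varepsilon^2}\log^3\frac1\varepsilon\Big)$$
numbers (Theorem 1). For $\alpha\asymp\sqrt{\log(1/\varepsilon)}$, the number of stored $d$-dimensional vectors falls from $k/\varepsilon$ to $O(k\sqrt{\log(1/\varepsilon)})$.
- We prove that every single-pass algorithm needs $e^{-C\alpha^2}dk/\varepsilon$ bits, provided $\varepsilon\le e^{-C\alpha^2}$ and $d\ge k/\varepsilon$ (Theorem 2). This holds even for additive error $\varepsilon\|X\|_F^2$, and extends the bound of [20] to every constant $\alpha$.
- The same construction shows that finding one direction with variance at least $\lambda_1/\beta$ requires $e^{-C\beta^2}d^2$ bits (Corollary 1).

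### 1.3 Related work

**Leading eigenvectors in a stream.** Price and Xun [17] recover the top eigenvector in nearly linear memory when $\lambda_1/\lambda_2$ is polylogarithmically large, and prove lower bounds for accurate recovery. Kacham and Woodruff [13] treat random arrival order. Buzaglo, Garber, Hazan and Shamir [6] obtain nearly optimal regret with linear memory, in a model where the predicted subspace changes at every step. We assume no spectral gap and must return one subspace for the whole stream.

**Online embeddings.** In online PCA [2, 3, 5, 14], every vector receives an irrevocable low-dimensional representation on arrival. These works also allow more than $k$ dimensions, and their bounds are polynomial in $1/\varepsilon$.

**Techniques.** Our algorithm adapts several known ideas. Algorithm 1 rests on the inertia argument behind van der Veen's Schur method [18]. Algorithm 2 is a continuous-time form of the threshold rule of [3, 14], known in noncommutative probability through Cuculescu's projections [9]. Giving successive thresholds geometrically increasing weights goes back to Awerbuch, Azar, Fiat and Leighton [1]. Lemma 1 is a standard sketching estimate in the style of [7, 8].

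### 1.4 Paper structure

Section 2 defines the model and the algorithm. Sections 3.1–3.3 prove the upper bound, and Section 3.4 proves the lower bound. Section 4 lists open questions. The appendices contain the concentration facts that we use and the proof of Lemma 1.

## 2 Problem setup and algorithms

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The eigenvalues $\lambda_i(\cdot)$ of a positive semidefinite matrix, and the singular values $\sigma_i(\cdot)$ of any matrix, are listed in decreasing order and padded with zeros. All projections are orthogonal, and $\preceq$ is the Loewner order. The letters $c,C$ denote positive absolute constants whose values may vary. Numbered constants are fixed.

### 2.2 Problem setup

The matrix $X$ is fixed in advance and its columns arrive one at a time. The algorithm knows $d,k,\varepsilon,\alpha$, but neither $n$ nor the scale of the data.

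For the upper bound we count stored real numbers and use exact linear algebra, as in the analysis of Frequent Directions.

For the lower bound, an algorithm with $\kappa$ bits has at most $2^\kappa$ states between consecutive columns. Its update maps are arbitrary measurable functions, which may depend on the time and on a free random string. Its output is a function of the final state and this string.

### 2.3 A sketch-driven estimator

Fix $\varepsilon\in(0,1/2]$ and an integer $1\le J\le\lceil\log_2(1/\varepsilon)\rceil$. Set
$$s=\Big\lceil \frac{C_1Jk}{\varepsilon}\Big\rceil,\qquad \ell=\lceil 16000\,k\sqrt J\rceil,\qquad M=\Big\lceil C_2\ell+\frac{10^4\,k\,2^{-J}}{\varepsilon}\Big\rceil, \tag{2.1}$$
where $C_1,C_2\geq 1$ are large enough. We make no attempt to optimize constants.

The algorithm draws two independent random matrices.

- The matrix $S\in\mathbb R^{s\times d}$ has uniform entries $\pm s^{-1/2}$ that are $4\lceil\log_2(200s)\rceil$-wise independent. It is represented by $O(\log s)$ integers of $O(\log(sd))$ bits.
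- The matrix $G\in\mathbb R^{Js\times\ell}$ has independent standard Gaussian entries.

A tilde denotes multiplication by $S$, as in $\tilde X=SX$. Every decision during the stream is made from the sketches $\tilde x_t$. The stored $d$-dimensional vectors only undergo the resulting linear operations.

#### 2.3.1 Buffering

The first routine keeps $m$ vectors. At each step it discards one combination, chosen so that the discarded vectors have small operator norm.

> **Algorithm 1: Buffer$(m)$.** Start with $B=0\in\mathbb R^{d\times m}$, $\tilde B=0\in\mathbb R^{s\times m}$ and $D=0\in\mathbb R^{s\times s}$. On input $x_t$:
> 1. Set $F=[B,x_t]$, $\tilde F=[\tilde B,\tilde x_t]$ and $g=2\lambda_{m+1}(D+\tilde F\tilde F^\top)$.
> 2. If $g=0$, let $w$ be a unit vector in $\ker\tilde F$. Otherwise, let $w$ be a unit eigenvector for the smallest eigenvalue of $\tilde F^\top(gI-D)^{-1}\tilde F$.
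> 3. Complete $w$ to an orthogonal matrix $[T,w]$. Set $B\leftarrow FT$ and $\tilde B\leftarrow\tilde FT$.
> 4. Emit $r_t=Fw$ and $\tilde r_t=\tilde Fw$. Set $D\leftarrow D+\tilde r_t\tilde r_t^\top$.

#### 2.3.2 Threshold filtering

The second routine reads the discarded sketches $\tilde r_t$. It passes on their components in directions where variance $\gamma>0$ has already accumulated. Write $D_t=\sum_{i\le t}\tilde r_i\tilde r_i^\top$, and interpolate by $D(u)=D_{t-1}+(u-t+1)\tilde r_t\tilde r_t^\top$ for $u\in[t-1,t]$.

> **Algorithm 2: Filter$(\gamma)$.** Start with the projection $Q=I_s$. On input $\tilde r_t$:
> 1. Increase $u$ from $t-1$ to $t$. Whenever $\|QD(u)Q\|=\gamma$, replace $Q$ by $Q-vv^\top$, where $v$ is a unit top eigenvector of $QD(u)Q$. Repeat until the norm is below $\gamma$.
> 2. Emit $z_t=\int_{t-1}^t(I-Q(u))\,\tilde r_t\,du$.

The projection changes at most $s$ times, so the integral is a finite sum. Within a step, the next change after time $u$ occurs after a delay of $1/\big(\tilde r_t^\top Q(\gamma I-QD(u)Q)^{-1}Q\tilde r_t\big)$.

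#### 2.3.3 Combining the thresholds

For a scale $\theta>0$, define thresholds and weights
$$\gamma_j=\theta(1+j/J),\qquad w_j=2^{j-J},\qquad j=0,\dots,J-1.$$
Let $z_t^\theta\in\mathbb R^{Js}$ stack the outputs of Filter$(\gamma_j)$ at time $t$, the $j$-th one multiplied by $\sqrt{w_j}$. A scale $\theta\in\{2^i:i\in\mathbb Z\}$ is *live* at time $t$ if $\theta\le\|D_t\|<128\theta$.

> **Algorithm 3: Oversampled streaming PCA.**
> 1. Run Buffer$(M)$ on the input, and call its final content $B^\star$.
> 2. In parallel, run Buffer$(2k)$ on the input. Let $r_t,\tilde r_t,D_t$ refer to this second buffer.
> 3. For each live scale $\theta$, run its $J$ filters and maintain $W^\theta=\sum_t r_t\,(z^\theta_t)^\top G\in\mathbb R^{d\times\ell}$.
> 4. At the end, let $\theta$ be the smallest live scale. Return the projection $P$ onto the span of the top $2k$ left singular vectors of $B^\star$ and the columns of $W^\theta$. Omit the latter if $D_n=0$.

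At most seven scales are live at once. Before a scale becomes live, we have $\|D_t\|<\theta$, so its filters have $Q=I$ and emit zero. It can therefore be created when it first becomes live, with the same result as if it had run from the start. Since $\|D_t\|$ never decreases, a scale can be deleted once it ceases to be live.

The algorithm thus stores $O(M+\ell)$ vectors in $\mathbb R^d$ and $O(Js^2)$ further numbers. Its work per column is polynomial in $d$, $k$ and $1/\varepsilon$.

## 3 Analysis

We first analyze the buffers and the filters, and combine the two in Theorem 1. We then construct a hard distribution, which leads to Theorem 2. The facts (F1)–(F4) are stated in Appendix A.

### 3.1 Sketching and buffering

Put
$$\mu=\frac{\varepsilon\,\mathrm{OPT}_k}{3k},\qquad \eta=\frac{10^{-6}}{\sqrt J}.$$
The proof of the following lemma is in Appendix B.

**Lemma 1 (Sketch bound).** *If $C_1$ is large enough, then with probability at least $0.99$,*
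$$\big|\,\|\tilde Xy\|^2-\|Xy\|^2\big|\le\eta\big(\|Xy\|^2+\mu\|y\|^2\big)\quad\text{for all }y\in\mathbb R^n. \tag{3.1}$$

By the min-max principle, (3.1) implies that $\tilde\lambda_i=\lambda_i(\tilde X\tilde X^\top)$ satisfies
$$|\tilde\lambda_i-\lambda_i|\le\eta(\lambda_i+\mu). \tag{3.2}$$

**Lemma 2 (Buffer bound).** *Buffer$(m)$ is well defined. Its final content $B$ and the matrix $R=[r_1,\dots,r_n]$ satisfy*
$$XX^\top=BB^\top+RR^\top,\qquad\|\tilde R\|^2\le2\tilde\lambda_{m+1}.$$
*If (3.1) holds, then also*
$$\|R^\top R-\tilde R^\top\tilde R\|\le\eta(\|R\|^2+\mu),\qquad \|R\|^2\le3\max\{\lambda_{m+1},\mu\}.$$

*Proof.* Each step multiplies on the right by an orthogonal matrix. Hence $[B,R]$ equals $[0,X]$ times an orthogonal matrix. This gives the first identity, and shows that $R=XO$ with $\|O\|\le1$. It also shows that $D+\tilde F\tilde F^\top=\sum_{i\le t}\tilde x_i\tilde x_i^\top$ at step $t$, so $g$ is nondecreasing.

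We claim that after each step, $D=0$ if $g=0$, and $D\prec gI$ otherwise. If $g=0$, the $m+1$ columns of $\tilde F$ have rank at most $m$. So $w$ exists and $\tilde r_t=0$.

If $g>0$, then $gI-D\succ0$ by induction. Put $Y=(gI-D)^{-1/2}\tilde F$. The matrix $I-YY^\top$ is congruent to $gI-D-\tilde F\tilde F^\top$, which has at most $m$ nonpositive eigenvalues. Thus at most $m$ of the $m+1$ eigenvalues of $Y^\top Y$ are at least one. It follows that $\|Yw\|<1$, which means $\tilde r_t\tilde r_t^\top\prec gI-D$. This proves the claim, and with it the bound on $\|\tilde R\|$.

Applying (3.1) to the vectors $Oy$ gives the bound on $R^\top R-\tilde R^\top\tilde R$. Together with (3.2), it yields
$$(1-\eta)\|R\|^2\le 2\tilde\lambda_{m+1}+\eta\mu\le2(1+\eta)\lambda_{m+1}+3\eta\mu,$$
and the last assertion follows. ∎

### 3.2 Threshold filtering under a flat spectrum

In this subsection $\tilde R=[\tilde r_1,\dots,\tilde r_n]$ is fixed. Write $D=\tilde R\tilde R^\top$ and $\nu_i=\lambda_i(D)$. The next lemma shows that a filter's output has small energy, yet is correlated with every eigenvector above the threshold.

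**Lemma 3 (Filter bound).** *The output $Z_\gamma=[z_1,\dots,z_n]$ of Filter$(\gamma)$ satisfies*

1. $\|\tilde R-Z_\gamma\|^2\le\gamma$;
2. $\|Z_\gamma\|_F^2\le\sum_i(\nu_i-\gamma)_+$;
3. $\sigma_i(\tilde R^\top\tilde RZ_\gamma^\top)\ge\frac12\sqrt{\nu_i}\,(\nu_i-\gamma)_+$ *for every $i$.*

*Proof.* Let $\tilde r(u)=\tilde r_t$ for $u\in(t-1,t]$. For every $a\in[0,n]$,
$$\int_0^aQ(u)\tilde r(u)\tilde r(u)^\top Q(u)\,du=\gamma(I-Q(a))+Q(a)D(a)Q(a). \tag{3.3}$$
Indeed, both sides vanish at zero and have the same derivative between changes of $Q$. At a change from $Q$ to $Q'=Q-vv^\top$, we have $QD(a)Q=\gamma vv^\top+Q'D(a)Q'$, so the right side does not jump.

The two terms on the right of (3.3) have orthogonal ranges and norm at most $\gamma$. Since $\tilde r_t-z_t=\int_{t-1}^tQ(u)\tilde r_t\,du$, Jensen's inequality gives $(\tilde R-Z_\gamma)(\tilde R-Z_\gamma)^\top\preceq\gamma I$. This is the first claim.

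Jensen's inequality and the trace of (3.3) give the second:
$$\|Z_\gamma\|_F^2\le\int_0^n\|(I-Q(u))\tilde r(u)\|^2du=\operatorname{Tr}\big((I-Q(n))(D-\gamma I)\big)\le\sum_i(\nu_i-\gamma)_+ .$$

For the third, expand the first claim to obtain
$$\tilde RZ_\gamma^\top+Z_\gamma\tilde R^\top\succeq D-\gamma I.$$
Suppose $\nu_i>\gamma$, and let $E$ project onto the span of the top $i$ eigenvectors of $D$. Every unit vector $v$ in this span satisfies
$$\|E\tilde RZ_\gamma^\top v\|\ge v^\top\tilde RZ_\gamma^\top v\ge(\nu_i-\gamma)/2.$$
Also $\|\tilde R^\top x\|\ge\sqrt{\nu_i}\|Ex\|$ for every $x$. Hence $\|\tilde R^\top\tilde RZ_\gamma^\top v\|\ge\sqrt{\nu_i}(\nu_i-\gamma)/2$ for all unit $v$ in an $i$-dimensional subspace. ∎

A single threshold is useless when most eigenvalues above it exceed it only slightly. The geometric weights remove this difficulty.

**Proposition 1 (Combined filters).** *Let $Z=[z_1^\theta,\dots,z_n^\theta]$, and suppose that*

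- (a) $\nu_1\le128\theta$;
- (b) *at least $M/2$ of the $\nu_i$ are at least $3\theta$;*
- (c) *at most $2^JM/8$ of the $\nu_i$ exceed $\theta$.*

*If $C_2$ is large enough, then with probability at least $0.98$ over $G$, the matrix $Z^\top G$ has rank $\ell$ and every $y$ in its range satisfies*
$$\|\tilde R^\top\tilde Ry\|\ge\frac{\theta}{28\sqrt J}\,\|y\|.$$

*Proof.* Define
$$\rho=\theta/J,\qquad \psi(\nu)=\sum_{j}w_j(\nu-\gamma_j)_+,\qquad \Psi=\sum_i\psi(\nu_i).$$
The weights sum to less than one. So Lemma 3 and (a) give
$$\|Z\|_F^2\le\Psi,\qquad\|Z\|^2\le(\sqrt{128\theta}+\sqrt{2\theta})^2=162\,\theta.$$

Since $w_{J-1}=1/2$, we have $\psi(3\theta)\ge\theta/2$. By (b), $\Psi\ge M\theta/4$. Call an index $i$ *good* if $\nu_i\ge\theta+\rho$. By (c), the other indices contribute at most $(2^JM/8)\,2^{-J}\rho\le M\theta/8$ to $\Psi$. The good indices therefore contribute at least $\Psi/2$.

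For a good index $i$, take the largest $j\le J-1$ for which $\delta:=\nu_i-\gamma_j\ge\rho$. Threshold $j+1$, if present, contributes at most $2w_j\rho$ to $\psi(\nu_i)$. Higher thresholds contribute nothing. Hence
$$\psi(\nu_i)\le2w_j\rho+\sum_{h\ge0}2^{-h}w_j(\delta+h\rho)\le6w_j\delta.$$
The matrix $K=\tilde R^\top\tilde RZ^\top$ contains $\sqrt{w_j}\,\tilde R^\top\tilde RZ_{\gamma_j}^\top$ as a block of columns. Lemma 3 therefore gives
$$\sigma_i(K)^2\ge\tfrac14w_j\nu_i\delta^2\ge\tfrac1{24}\theta\rho\,\psi(\nu_i).$$

Obtain $K'$ from $K$ by lowering each good squared singular value to this bound and setting the others to zero. Then $\|Kx\|\ge\|K'x\|$ for all $x$. Since $\psi(\nu_i)\le128\theta$,
$$\|K'\|_F^2\ge\frac{\theta\rho\Psi}{48},\qquad\frac{\|K'\|_F^2}{\|K'\|^2}\ge\frac{\Psi/2}{128\theta}\ge\frac M{1024}.$$
We also have $\Psi/\|Z\|^2\ge M/648$.

Now apply (F2) to $Z^\top$ and to $K'$, and use $M\ge C_2\ell$. With probability at least $0.98$, every unit vector $a\in\mathbb R^\ell$ satisfies
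$$\|Z^\top Ga\|\le2\sqrt\Psi,\qquad\|KGa\|\ge\tfrac12\|K'\|_F\ge\frac{\theta}{14}\sqrt{\frac\Psi J}.$$
Both assertions follow. ∎

### 3.3 Reconstruction guarantee

**Theorem 1 (Main result: upper bound).** *There are constants $c,C>0$ such that the following holds for all $k\ge1$, $\varepsilon\in(0,1/2]$ and $\alpha\ge1$. There is a single-pass algorithm that returns a projection of rank at most $\alpha k$, satisfies (1.1) with probability at least $0.9$ on every input, and stores at most*
$$C\,dk\Big(\alpha+\frac{e^{-c\alpha^2}}{\varepsilon}\Big)+C\,\frac{k^2}{\varepsilon^2}\log^3\frac1\varepsilon$$
*numbers.*

*Proof.* Choose $C_0$ so that $2k+\ell\le C_0k\sqrt J$ for all $J\geq 1$. If $\alpha<C_0$, use Frequent Directions. If $d\le\alpha k$, return the identity. Otherwise run Algorithm 3 with
$$J=\min\big\{\lfloor\alpha^2/C_0^2\rfloor,\ \lceil\log_2(1/\varepsilon)\rceil\big\}.$$
The rank and memory bounds follow from (2.1) and Section 2.3.3.

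To prove (1.1), condition on a matrix $S$ that satisfies (3.1). Put $\omega=\max\{\lambda_{M+1},\mu\}$, and let $P_j$ project onto the top $j$ left singular vectors of $B^\star$. Lemma 2 and Weyl's inequality give
$$\|P_jX\|_F^2\ge\sum_{i\le j}\lambda_i(B^\star B^{\star\top})\ge\sum_{i\le j}\lambda_i-3j\omega. \tag{3.4}$$

*Case 1: $\omega=\mu$.* By (3.4) with $j=k$, the error is at most $\mathrm{OPT}_k+3k\mu=(1+\varepsilon)\mathrm{OPT}_k$. This case includes $\mathrm{OPT}_k=0$.

*Case 2: $\lambda_{2k}\ge6\omega$.* By (3.4) with $j=2k$, the error is at most $\mathrm{OPT}_k-k\lambda_{2k}+6k\omega\le\mathrm{OPT}_k$.

*Case 3: $\omega=\lambda_{M+1}>\mu$ and $\lambda_{2k}<6\omega$.* Let $R$ be the matrix discarded by Buffer$(2k)$, and let $\nu_i=\lambda_i(\tilde R\tilde R^\top)$. The matrix $\tilde X\tilde X^\top-\tilde R\tilde R^\top$ is positive semidefinite of rank at most $2k$. Hence $\tilde\lambda_{i+2k}\le\nu_i\le\tilde\lambda_i$. Lemma 2 and (3.2) now give
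$$\|R\|^2\le18\omega,\qquad\nu_1\le14\omega,\qquad\nu_{M-2k}\ge0.8\,\omega.$$

The final scale satisfies $64\theta\le\nu_1<128\theta$. Therefore
$$\omega/160\le\theta\le0.22\,\omega.$$
Since $M\ge4k$, conditions (a) and (b) of Proposition 1 hold. For (c), note that $\nu_i>\theta$ implies $\tilde\lambda_i>\mu/160$, and hence $\lambda_i>\mu/400$ by (3.2). The number of such indices is at most
$$k+400\,\mathrm{OPT}_k/\mu=k+1200k/\varepsilon\le2^JM/8.$$

Both $\theta$ and $Z$ are determined by $X$ and $S$. So Proposition 1 applies, and we work on its event. By Lemma 2,
$$\|R^\top R-\tilde R^\top\tilde R\|\le19\eta\omega\le3040\,\eta\theta.$$
Thus every $y$ in the range of $Z^\top G$ satisfies
$$\|R^\top Ry\|\ge\tau\|y\|,\qquad\text{where }\tau:=\frac{\theta}{32\sqrt J}\ge\frac{\omega}{5120\sqrt J}.$$
In particular, $W^\theta=RZ^\top G$ has rank $\ell$. For a vector $v=Ry$ in its range,
$$\|v\|^2=y^\top R^\top v\le\|y\|\,\|R^\top v\|\le\|R^\top v\|^2/\tau\le\|X^\top v\|^2/\tau .$$

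So every unit vector in the range of $W^\theta$ carries variance at least $\tau$. This range meets $\ker P_k$ in dimension at least $\ell-k$. Combining with (3.4),
$$\|PX\|_F^2\ge\sum_{i\le k}\lambda_i-3k\omega+(\ell-k)\tau\ge\sum_{i\le k}\lambda_i .$$
The error is therefore at most $\mathrm{OPT}_k$. The total failure probability is at most $0.03$. ∎

**Remark 1.** The term independent of $d$ is below $dk/\varepsilon$ as soon as $d\gg k\varepsilon^{-1}\log^3(1/\varepsilon)$. It is $O(dk)$ once $d\ge k\varepsilon^{-2}\log^3(1/\varepsilon)$. In the latter regime, taking $\alpha=C\sqrt{\log(1/\varepsilon)}$ gives total memory $O(dk\sqrt{\log(1/\varepsilon)})$. This is proportional to the size of a basis of the output.

### 3.4 Lower bound under a nested subspace model

Fix integers $L\ge2$ and $N\ge L+4$, and suppose that
$$d\ge2L^22^LN. \tag{3.5}$$
Let $N_i=2^{L-i}N$ for $i=1,\dots,L$, and let $n=\sum_iN_i<2^LN$. Put $V_1=\mathbb R^{N_1}$. Given $V_1,\dots,V_i$, draw $V_{i+1}$ uniformly among the $N_{i+1}$-dimensional subspaces of $V_i$. Let $U_i\in\mathbb R^{N_1\times N_i}$ be an orthonormal basis of $V_i$, chosen as a measurable function of $V_i$.

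Independently, draw standard Gaussian matrices $A\in\mathbb R^{d\times N_1}$ and $\Xi_i\in\mathbb R^{d\times N_i}$. The stream has $L$ rounds, and round $i$ presents the columns of $AU_i+L^{1/4}\Xi_i$. With $U=[U_1,\dots,U_L]$ and $\Xi=[\Xi_1,\dots,\Xi_L]$, the input is
$$X=AU+L^{1/4}\,\Xi,\qquad\text{where }\|U\|^2=L.$$

The directions in $AV_L$ appear in every round and build up large variance. Each appearance is noisy, so finding them requires combining many rounds. At the end of a round, however, the algorithm does not know which directions will return.

Fix a deterministic algorithm with $\kappa$ bits that outputs a projection $P$ of rank at most $r$. Let $\mathcal F_i$ be generated by $A$, by $V_1,\dots,V_i$, and by the state after round $i$. Put
$$\Sigma_i=\mathbb E[\Xi_i\Xi_i^\top\mid\mathcal F_i].$$
Let $H_i$ project onto the eigenvectors of $\Sigma_i$ with eigenvalue at least $d/L^2$. These are the directions in which the algorithm remembers the noise of round $i$.

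**Lemma 4 (Memory bound).** *For every $i$,*
$$\mathbb E\operatorname{rank}H_i\le\frac{6\kappa L^2}{d},\qquad\mathbb E\|P(I-H_i)\Xi_i\|_F^2\le\frac{rd}{L^2}.$$

*Proof.* Condition on $A,V_1,\dots,V_i$. Then $\Xi_i$ is standard Gaussian, and $H_i$ is one of at most $2^\kappa$ fixed projections. A fixed projection $H$ satisfies
$$\mathbb E\exp\big(\tfrac14\|H\Xi_i\|_F^2\big)=2^{N_i\operatorname{rank}(H)/2}.$$
Summing over the possible states gives
$$\mathbb E\exp\Big(\tfrac14\|H_i\Xi_i\|_F^2-\tfrac{\ln2}2N_i\operatorname{rank}H_i\Big)\le2^\kappa .$$
By Jensen's inequality, $\mathbb E\|H_i\Xi_i\|_F^2\le3\kappa+2N_i\,\mathbb E\operatorname{rank}H_i$. On the other hand,
$$\mathbb E\|H_i\Xi_i\|_F^2=\mathbb E\operatorname{Tr}(H_i\Sigma_i)\ge(d/L^2)\,\mathbb E\operatorname{rank}H_i.$$
Since (3.5) gives $d/L^2\ge4N_i$, the first bound follows.

Given $\mathcal F_i$, the later subspaces and noise matrices are independent of $\Xi_i$, and they determine $P$. The second expectation therefore equals $\mathbb E\operatorname{Tr}\big(P(I-H_i)\Sigma_i(I-H_i)\big)$. This is at most $rd/L^2$. ∎

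**Proposition 2 (Captured variance).** *There is a constant $C_3\ge1$ such that, if $\kappa\le dN/(600L^3)$, then with probability at least $0.9$,*
$$\|PX\|_F^2\le C_3\sqrt L\,rd,\qquad\lambda_N\ge Ld/4,\qquad\|X\|_F^2\le200\sqrt L\,nd .$$

*Proof.* We use seven events, each failing with probability at most $0.01$.

*Step 1: the spectrum.* The matrix $Y=U^\top U_L/\sqrt L$ has $N$ orthonormal columns. Given the subspaces, $XY=\sqrt L\,AU_L+L^{1/4}\Xi Y$ has independent $\mathcal N(0,L+\sqrt L)$ entries. By (3.5), $d\ge32N$ and $d\ge8n$. So (F1) gives $\lambda_N\ge Ld/4$ and $\|\Xi\|\le2\sqrt d$, each with probability at least $0.99$. Since $\mathbb E\|X\|_F^2=(1+\sqrt L)nd$, Markov's inequality gives the bound on $\|X\|_F$.

*Step 2: the remembered directions are nearly orthogonal.* By Lemma 4 and Markov's inequality, all the $H_i$ have rank at most $N$ with probability at least $0.99$. Let $\Pi_i$ project onto the range of $U_i\Xi_i^\top H_i$, which is a subspace of $V_i$.

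The projections $H_i$ and $\Pi_i$ are determined by $A$, $V_1,\dots,V_i$ and $\Xi_1,\dots,\Xi_i$. Given these, each $V_j$ with $j>i$ is a uniformly random subspace of $V_i$, of relative dimension $2^{-(j-i)}$.

Suppose $\operatorname{rank}H_i\le N$. Apply (F3), with a large constant $t$, to a $1/2$-net of the unit sphere in the range of $\Pi_i$. Such a net has at most $5^N$ points, and $N_j\ge N$. Since the range of $\Pi_j$ lies in $V_j$, we obtain
$$\|\Pi_j\Pi_i\|\le C\,2^{-(j-i)/2}$$
with failure probability at most $e^{-N}$. The union over all pairs has probability at most $L^2e^{-N}/2\le0.01$. The Schur test for the block Gram matrix $(\Pi_i\Pi_j)_{i,j}$ then gives
$$\big\|[\Pi_1,\dots,\Pi_L]\big\|^2\le\max_i\sum_j\|\Pi_i\Pi_j\|\le C. \tag{3.6}$$

*Step 3: the rounds cannot be added coherently.* Let $\zeta=\sum_i\|P(I-H_i)\Xi_i\|_F^2$. By Lemma 4, $\zeta\le100\,rd/L$ with probability at least $0.99$.

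The matrices $Y_i=PH_i\Xi_iU_i^\top$ satisfy $Y_i=Y_i\Pi_i$ and
$$\sum_i\|Y_i\|_F^2\le2\|P\Xi\|_F^2+2\zeta\le8rd+2\zeta.$$
By (3.6), $\|\sum_iY_i\|_F^2\le C\sum_i\|Y_i\|_F^2$. Treating the remaining terms by Cauchy–Schwarz, we get
$$\|P\Xi U^\top\|_F^2\le2\Big\|\sum_iY_i\Big\|_F^2+2L\zeta\le Crd. \tag{3.7}$$

*Step 4: from the noise to the signal.* Let $\Gamma=A-L^{-1/4}\Xi U^\top$. Given the subspaces, $\Gamma$ and $X$ are jointly Gaussian with independent rows. Corresponding rows have cross-covariance $U-U=0$. Hence $\Gamma$ is conditionally independent of $X$, and thus of $P$.

Each row of $\Gamma$ has covariance $I+UU^\top/\sqrt L\preceq(1+\sqrt L)I$. Therefore
$$\mathbb E\|P\Gamma U\|_F^2\le r(1+\sqrt L)n\le2\sqrt L\,rd,$$
and $\|P\Gamma U\|_F^2\le200\sqrt L\,rd$ with probability at least $0.99$. Finally,
$$X=\Gamma U+L^{-1/4}\,\Xi U^\top U+L^{1/4}\,\Xi .$$
Using $\|U\|^2=L$ and (3.7), we conclude that
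$$\|PX\|_F^2\le3\Big(\|P\Gamma U\|_F^2+\sqrt L\,\|P\Xi U^\top\|_F^2+\sqrt L\,\|P\Xi\|_F^2\Big)\le C_3\sqrt L\,rd. \qquad ∎$$

**Theorem 2 (Main result: lower bound).** *There is a constant $C>0$ such that the following holds for all $k\ge1$, $\alpha\ge1$, $0<\varepsilon\le e^{-C\alpha^2}$ and $d\ge k/\varepsilon$. Suppose that a randomized single-pass algorithm returns a projection $P$ of rank at most $\alpha k$ such that*
$$\|(I-P)X\|_F^2\le\mathrm{OPT}_k+\varepsilon\|X\|_F^2$$
*with probability at least $1/2$ on every input. Then it uses at least $e^{-C\alpha^2}dk/\varepsilon$ bits. In particular, this applies to algorithms that achieve (1.1).*

*Proof.* Take
$$L=\lceil(16C_3\alpha)^2\rceil,\qquad N=\Big\lfloor\frac{k}{2L^22^L\varepsilon}\Big\rfloor .$$
Then (3.5) holds, and $N\ge\max\{k,L+4\}$ if $C$ is large enough. Fix the random string so that the algorithm succeeds with probability at least $1/2$ under the nested subspace model.

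Suppose that $\kappa\le dN/(600L^3)$. On the event of Proposition 2, with $r=\alpha k$,
$$\|PX\|_F^2\le\frac{Lkd}{16},\qquad\varepsilon\|X\|_F^2\le\frac{100\,kd}{L^{3/2}}\le\frac{Lkd}{16},\qquad\sum_{i\le k}\lambda_i\ge\frac{Lkd}4 .$$
Success would require $\|PX\|_F^2\ge\sum_{i\le k}\lambda_i-\varepsilon\|X\|_F^2$. So the algorithm fails with probability at least $0.9$, a contradiction. Hence $\kappa>dN/(600L^3)\ge e^{-C\alpha^2}dk/\varepsilon$. ∎

**Corollary 1 (Leading direction).** *There is a constant $C>0$ such that the following holds for $\beta\ge1$ and $d\ge e^{C\beta^2}$. Any single-pass algorithm that returns a unit vector $v$ with $\|X^\top v\|^2\ge\lambda_1/\beta$, with probability at least $1/2$ on every input, uses at least $e^{-C\beta^2}d^2$ bits.*

*Proof.* Take $r=1$, $L=\lceil(8C_3\beta)^2\rceil$ and $N=\lfloor d/(2L^22^L)\rfloor$. On the event of Proposition 2, $\|X^\top v\|^2\le Ld/(8\beta)<\lambda_1/\beta$. Conclude as above. ∎

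**Remark 2.** Theorems 1 and 2 locate a transition at rank $k\sqrt{\log(1/\varepsilon)}$. Below a small constant times this rank, $dk/\varepsilon^{0.99}$ bits are necessary. At a large constant times this rank, memory proportional to the output suffices for large $d$.

**Remark 3.** The lower bounds do not depend on infinite precision. Rounding the entries to multiples of $1/d$ moves $X$ by less than one in Frobenius norm, which the margins above absorb. Proposition 2 applies to an algorithm composed with this rounding. So inputs with $O(\log d)$ bits per entry are already hard.

## 4 Concluding remarks

We have determined how the memory of single-pass PCA depends on the output rank in high dimension, up to the constant in the exponent of $e^{-\Theta(\alpha^2)}dk/\varepsilon$. As in the known results for rank $k$, the upper bound is in real numbers and the lower bound is in bits. We have not analyzed Algorithm 3 in finite precision, and its constants are large.

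Two questions remain. The first is whether the overhead of order $k^2\varepsilon^{-2}\log^3(1/\varepsilon)$ can be removed, which matters when $d$ is close to $k/\varepsilon$. The second is whether a deterministic algorithm can obtain any comparable saving from a larger output rank.

## A Concentration facts

**(F1)** [19, Section 7.3]. Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$, and let $t\ge0$. Each of the bounds $\sigma_1(G)\le\sqrt a+\sqrt b+t$ and $\sigma_b(G)\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$.

**(F2)** (Two-sided Chevet inequality [19, Section 11.2], combined with Markov's inequality.) Let $K$ be a fixed matrix, and let $G$ be standard Gaussian with $\ell$ columns. With probability at least $0.99$,
$$\big|\,\|KGa\|-\|K\|_F\big|\le C\sqrt\ell\,\|K\|\quad\text{for all unit }a\in\mathbb R^\ell.$$

**(F3)** [19, Section 5.3]. Let $\Pi$ project onto a uniformly random $b$-dimensional subspace of $\mathbb R^a$. For a fixed unit vector $v$ and $t\ge1$,
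$$\mathbb P\big(\|\Pi v\|>t\sqrt{b/a}\big)\le2e^{-c(t-1)^2b}.$$

**(F4)** (Sub-Gaussian covariance estimation [15].) Suppose $\|H\|\le1$ and $\|H\|_F^2\le h$. Let $S$ have $s$ rows and fully independent uniform entries $\pm s^{-1/2}$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\|H^\top S^\top SH-H^\top H\|\le C\Big(\sqrt{\frac{h+t}s}+\frac{h+t}s\Big).$$

## B Proof of Lemma 1

Let $H=X(X^\top X+\mu I)^{-1/2}$, using a pseudoinverse if $\mu=0$. Then $\|H\|\le1$ and
$$\|H\|_F^2\le k+3k/\varepsilon\le h:=4k/\varepsilon.$$
Put $\Delta=H^\top S^\top SH-H^\top H$. It suffices to show that $\|\Delta\|\le\eta$ with probability at least $0.99$.

Let $p=2\lceil\log_2(200s)\rceil$. For large $C_1$ we have $h,p\le s$. The quantity $\operatorname{Tr}\Delta^p$ is a polynomial of degree $2p$ in the entries of $S$, which are $2p$-wise independent. Its expectation can therefore be computed as if they were fully independent.

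Under full independence, integrating (F4) gives
$$(\mathbb E\|\Delta\|^p)^{1/p}\le a:=C\sqrt{(h+p)/s},$$
where we take $C\ge1$. The matrix $\Delta$ has at most $s$ positive eigenvalues. Since $\Delta\succeq-H^\top H$, the absolute values of its negative eigenvalues sum to at most $h$. Using $h/a\le\sqrt{hs}\le s$, we obtain
$$\mathbb E\operatorname{Tr}\Delta^p\le s\,a^p+h\,a^{p-1}\le2s\,a^p.$$

As $p$ is even, Markov's inequality gives $\mathbb P(\|\Delta\|>2a)\le2s\,2^{-p}\le0.01$ for the actual matrix $S$. Finally, $J\le2/\varepsilon$ implies $h+p\le C(k/\varepsilon+\log C_1)$. Since $s\ge C_1Jk/\varepsilon$, we have $2a\le\eta$ once $C_1$ is large enough. ∎
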